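# A short proof that the CoRD construction gives the separating plane of maximal margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cabrelli, Molter and Shonkwiler gave explicit weights for a two-layer perceptron that implements a convex recursive deletion (CoRD) region. Their main theorem states that the resulting output plane has maximal margin among the planes that split the full cube of hidden-layer states in the same way. We prove this, with uniqueness, by comparing two vertices for each weight. The threshold cancels, leaving the recursion for the weights with "=" replaced by "≥". Thus every weight is minimal on its own. We also determine exactly when the plane remains optimal if the states produced by no input are ignored.

## §1 Introduction

A *neuron* is the indicator function of a closed half-space $\{\mathbf x:\mathbf x^t\mathbf w\ge\theta\}$. A *layer* of $m$ neurons maps $\mathbf R^n$ into the cube $Q_m=\{0,1\}^m$, and a *two-layer perceptron* applies one more neuron to the result. The hyperplane of this last neuron is the *cube-plane*. Its *margin* is its least Euclidean distance to a vertex of $Q_m$. The perceptron *implements* the set of inputs on which it outputs 1.

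### CoRD Regions

By a *convex polytope* we mean an intersection of finitely many half-spaces, each open or closed. A nest $C_1\supset\dots\supset C_p$ of non-empty convex polytopes defines the *CoRD region*

$$S=(C_1\setminus C_2)\cup(C_3\setminus C_4)\cup\cdots, \tag{1.1}$$

which consists of the points lying in an odd number of the $C_i$.

Shonkwiler [11] showed that two layers suffice to implement $S$; see [6] for related work. Cabrelli, Molter and Shonkwiler [4] gave a recursion for the weights and stated that it maximizes the margin [4, Theorem 1].

Theirs is the only earlier proof of that theorem known to us. It fixes the signs of a competing plane, narrows down the nearest vertices by sign changes and symmetries, and equates the remaining distances. The last step needs an argument that is not supplied, because an equidistant separator need not be optimal. For instance, the equidistant line separating $(0,0)$ from $(0,1)$ and $(1,2)$ is at distance $1/(2\sqrt2)$ from these points, while a horizontal line achieves $1/2$.

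The proof below replaces all of these steps by one inequality, (2.6). It uses no outside result, but several of its ingredients are familiar.

- The coloring of the cube that arises is a *decision list* [9], and it is standard to realize such lists by rapidly growing weights. For lists of half-spaces, see [1].
- Our test vertices are, up to reflections of the cube, the $m+1$ extremal points of a *nested function*, studied by Anthony, Brightwell and Shawe-Taylor [2].
- Bounding weights successively by comparing true and false points is a classical method of threshold logic [7]. Termwise minimal weights appear in Isbell's work on constant-sum homogeneous games [5], and minimal representations of more general homogeneous games are treated in [8], [10].
- The scaling that turns a margin into the reciprocal of a norm is the usual one [3].

The simplification here is to make every comparison start from an endpoint of one fixed edge of the cube. This removes the threshold and treats both colors and all levels of the nest at once.

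## §2 The Cube-plane and its Margin

We first recall the construction of [4]. List the half-spaces defining the polytopes as $D_1,\dots,D_m$, beginning with those of $C_p$ and ending with those of $C_1$. A half-space used by several polytopes is listed once for each. We assume $m\ge1$, since otherwise $S$ is $\emptyset$ or $\mathbf R^n$ and there is no cube-plane. Then $C_p\ne\mathbf R^n$, so $D_1$ is listed for $C_p$.

**Rule 1.** Put $y_k(\mathbf x)=0$ for $\mathbf x\in D_k$, and $y_k(\mathbf x)=1$ otherwise.

If $D_k$ is open, $y_k$ is a neuron. If $D_k$ is closed, the network uses the neuron $1-y_k$. This substitution reflects the cube and preserves all distances, so we work with $y_k$ in either case.

**Rule 2.** Put $s_0=(-1)^{p+1}$, and put $s_k=(-1)^i$ if $D_k$ is listed for $C_i$.

Define the *color* of a vertex of $Q_m$ by

$$\chi(\mathbf 0)=s_0,\qquad \chi(\mathbf y)=s_k\ \text{ if the last 1 of }\mathbf y\text{ is in position }k. \tag{2.1}$$

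Let $F$ be the set of vertices of color $+1$, and $G$ the set of vertices of color $-1$. Write $\mathbf e_k$ for the $k$th unit vector. Since $s_1=-s_0$, *the vertices $\mathbf 0$ and $\mathbf e_1$ have opposite colors.*

### 2.1 *The weights*

The cube-plane of [4, (2.3) and (2.7)] is $f=0$, where

$$f(\mathbf y)=s_0+\sum_{k=1}^m s_ka_ky_k,\qquad a_k=1-s_ks_0+\sum_{1\le j<k,\ s_j\ne s_k}a_j. \tag{2.2}$$

In particular $a_1=2$. If $s_k\ne s_0$, then $1-s_ks_0=2$ and the last sum omits $a_1$. If $s_k=s_0$, then $1-s_ks_0=0$ and the sum includes $a_1$. Hence, for every $k$,

$$a_k=2+\sum_{j\in J_k}a_j,\qquad J_k=\{j:1<j<k,\ s_j\ne s_k\}. \tag{2.3}$$

All the $a_k$ are therefore positive even integers.

### 2.2 *An example*

For a triangle inside a square inside a triangle, (2.3) gives $a_k=2$ on the inner triangle, $2+2\cdot2=6$ on the square, and $2+4\cdot6=26$ on the outer triangle. This recovers the plane computed in [4]:

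$$1-2(y_1+y_2+y_3)+6(y_4+y_5+y_6+y_7)-26(y_8+y_9+y_{10})=0.$$

### 2.3 *Correctness*

A point $\mathbf x$ lies in $S$ exactly when $\mathbf y(\mathbf x)$ has color $+1$. Indeed, if $\mathbf y(\mathbf x)=\mathbf 0$, then $\mathbf x$ lies in all $p$ polytopes. If the last half-space missing $\mathbf x$ is listed for $C_i$, then $\mathbf x$ lies in $C_1,\dots,C_{i-1}$ and in no others. In both cases Rule 2 gives the color $+1$ precisely when the count is odd.

Now let $\mathbf y$ be any vertex whose last 1 is in position $k$. Then

$$\chi(\mathbf y)f(\mathbf y)\ \ge\ s_ks_0+a_k-\sum_{1\le j<k,\ s_j\ne s_k}a_j\ =\ 1. \tag{2.4}$$

Also $\chi(\mathbf 0)f(\mathbf 0)=1$. So the perceptron implements $S$, and $F$ and $G$ are the sets of vertices on the two sides of its cube-plane. This is how they are defined in [4, (1.10)].

### 2.4 *Optimality*

**Theorem 1.** *Among all hyperplanes separating the two parts $F$ and $G$ of the full cube $Q_m$, the plane $f=0$ is the unique one of maximal margin. Its distance to each of $F$ and $G$ is $1/\|\mathbf a\|$, where $\mathbf a=(a_1,\dots,a_m)$.*

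**Proof.** We have $\chi f\ge1$ on $Q_m$, with equality at the oppositely colored vertices $\mathbf 0$ and $\mathbf e_1$. This gives the two distances.

Any separating plane of positive margin can be written as $g=0$, where

$$g(\mathbf y)=b+\sum_{k=1}^m s_kc_ky_k,\qquad \min_{Q_m}\chi g=1, \tag{2.5}$$

with $b,c_1,\dots,c_m$ real. Its margin is $1/\|\mathbf c\|$.

Fix $k$, and let $\mathbf u$ be whichever of $\mathbf 0,\mathbf e_1$ has color $-s_k$ (so $\mathbf u=\mathbf 0$ when $k=1$). The vertex

$$\mathbf v_k=\mathbf u+\mathbf e_k+\sum_{j\in J_k}\mathbf e_j$$

has color $s_k$. Therefore

$$2\ \le\ s_kg(\mathbf v_k)-s_kg(\mathbf u)\ =\ c_k-\sum_{j\in J_k}c_j. \tag{2.6}$$

Comparing with (2.3), we get $c_k\ge a_k>0$ by induction on $k$. Hence $1/\|\mathbf c\|\le1/\|\mathbf a\|$.

Equality forces $\mathbf c=\mathbf a$. The conditions at $\mathbf 0$ and $\mathbf e_1$ then read $s_0b\ge1$ and $2-s_0b\ge1$, so $b=s_0$ and $g=f$. ∎

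### 2.5 *"Don't care" vertices*

The sets $F$ and $G$ may contain vertices that no input produces. The following supplement shows what happens if those vertices are left out. It applies to $T=\{\mathbf y(\mathbf x):\mathbf x\in\mathbf R^n\}$, which contains $\mathbf 0$ because $C_p\ne\emptyset$.

**Theorem 2.** *Let $\mathbf 0\in T\subset Q_m$. Among the hyperplanes separating $F\cap T$ from $G\cap T$, the plane $f=0$ maximizes the least distance to $T$ if and only if $T$ contains $\mathbf v_1,\dots,\mathbf v_m$.*

**Proof.** The distance from $f=0$ to $T$ is $1/\|\mathbf a\|$, attained at $\mathbf 0$. If $T$ contains every $\mathbf v_k$, including $\mathbf v_1=\mathbf e_1$, then the proof of Theorem 1 applies with the minimum in (2.5) taken over $T$.

Suppose instead that $\mathbf v_k\notin T$, and put $g=f-s_ky_k$. Equality holds in (2.4) only at $\mathbf v_1,\dots,\mathbf v_m$. At every other non-zero vertex the integer $\chi f$ is at least 2, so $\chi g\ge1$ there. At $\mathbf 0$ we have $g=f$. At $\mathbf v_i$ with $i\ne k$, either $y_k=0$ or $s_k=-s_i$, so $\chi g\ge\chi f$. Thus $\chi g\ge1$ on $T$. The weight vector of $g$ is non-zero and shorter than that of $f$, so the plane $g=0$ is farther from $T$. ∎

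For example, take $C_1=(-2,2)$ and $C_2=(-1,1)$ on the real line. Then $f=-1+2y_1+2y_2-4y_3-4y_4$, and no input produces $\mathbf v_3=(1,1,1,0)$. On the five vertices that do occur, replacing each $-4$ by $-2$ preserves all signs and raises the least distance from $1/\sqrt{40}$ to $1/4$. So the full cube in Theorem 1 cannot in general be replaced by the set of vertices that occur.

## §3 Conclusions

The correctness of the CoRD construction comes down to inequality (2.4), and its optimality on the full cube to inequality (2.6). The second inequality gives more than [4] states. Among all affine functions that are at least $1$ on $F$ and at most $-1$ on $G$, the constructed one minimizes the absolute value of every weight simultaneously.
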